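\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\xs}{x_{1:n}}
\newcommand{\hd}{\mathrm{head}}
\newcommand{\tl}{\mathrm{tail}}

\title{The Exact Order of $\ell_\infty$ Vector Contraction\\ for Rademacher Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

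\begin{abstract}
We determine how much the Rademacher complexity of an $\ell_\infty$-Lipschitz function of an $\R^K$-valued class can exceed the worst-case Rademacher complexity of the coordinate classes. For every $K$ and every sample size $n$, the optimal factor is, up to universal constants,
\[
\min\Big\{K,\ \sqrt{K\log(eK)}\,\log\Big(1+\sqrt{\tfrac{n}{K\log(eK)}}\Big)\Big\}.
\]
\end{abstract}

\section{Introduction}

Many generalization bounds come down to estimating a Rademacher complexity \citep{bm02}. For a class $\cG$ of real-valued functions on a set $\cX$, the empirical and worst-case versions of this quantity are
\[
\Rad(\cG;\xs)=\E_\sigma\sup_{g\in\cG}\sum_{t=1}^n\sigma_tg(x_t),
\qquad
\Rad_n(\cG)=\sup_{\xs\in\cX^n}\Rad(\cG;\xs),
\]
where the $\sigma_t$ are independent uniform signs. Contraction inequalities allow one to pass from a loss class to the underlying predictors. For real-valued predictors, composition with $L$-Lipschitz maps multiplies the empirical complexity by at most $L$ \citep{lt91}. For a class $\cF$ of $\R^K$-valued predictors, with coordinate classes $\cF|_1,\dots,\cF|_K$, the maps of interest (maxima, medians, multiclass margins) are often Lipschitz in the $\ell_\infty$ norm. Let $\kappa(K,n)$ be the smallest number such that
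\begin{equation}\label{eq:kappa}
\Rad(\phi\circ\cF;\xs):=\E_\sigma\sup_{f\in\cF}\sum_{t=1}^n\sigma_t\phi_t(f(x_t))
\le\kappa(K,n)\cdot L\cdot\max_i\Rad_n(\cF|_i)
\end{equation}
for every such class, every sample, and all $\phi_1,\dots,\phi_n:\R^K\to\R$ with $|\phi_t(y)-\phi_t(y')|\le L\|y-y'\|_\infty$.

\citet{maurer16} bounded the left side of \eqref{eq:kappa} by $\sqrt2L\E\sup_f\sum_{t,i}\sigma_{t,i}f_i(x_t)$, assuming only that the $\phi_t$ are $L$-Lipschitz in $\ell_2$. This gives $\kappa(K,n)\le\sqrt2K$. \citet{fr19} reduced the dependence on $K$ to a square root. If $\cF$ and $\phi\circ\cF$ are bounded by $\beta$ and $r=\max_i\Rad_n(\cF|_i)$, their factor is
\begin{equation}\label{eq:fr}
C_\delta\sqrt K\log^{3/2+\delta}(\beta n/r)\qquad\text{for any }\delta>0.
\end{equation}
The excess $\delta$ is inherited from the sup-norm entropy estimate of \citet{rv06}. It also appears in the bounds of \citet{ak24} for the fat-shattering dimension of Lipschitz aggregations. \citet{amm26} obtained sup-norm entropy $O(\log n)$, but their constant may depend on the fat-shattering dimension, and for \eqref{eq:kappa} this dependence has to be linear. In the special case of maxima of $K$ linear functions on the Euclidean ball, \citet[Theorem 6]{ak24} record a bound of order $\sqrt{nK\log K}\log(n/K)$, due to Zhivotovskiy and inspired by \citet{ac21}. In the other direction, the $K$-fold unions of \citet{ea07} show that a factor $\sqrt{K\log K}$ can be necessary.

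This note finds the order of $\kappa(K,n)$. We prove that there are universal constants $c,C>0$ such that $c\,\Psi(K,n)\le\kappa(K,n)\le C\,\Psi(K,n)$ for all $K,n\ge1$, where
\begin{equation}\label{eq:psi}
\Psi(K,n)=\min\Big\{K,\ \sqrt{K\log(eK)}\,\log\Big(1+\sqrt{\tfrac{n}{K\log(eK)}}\Big)\Big\}.
\end{equation}
The upper bound replaces $\log^{3/2+\delta}n$ by $\sqrt{\log(eK)}\,\log n$, and it shows that $\delta$ can be removed from \eqref{eq:fr}. The lower bound shows that nothing further can be removed. For example, when $n=K^2$ the optimal factor is of order exactly $\sqrt K\log^{3/2}n$. Once $n\ge\exp(\sqrt{K/\log(eK)})$, Maurer's linear factor is optimal, even against the worst-case complexity of the coordinates.

\section{The sharp $\ell_\infty$ contraction inequality}

Throughout, classes are nonempty, logarithms are natural, $[N]=\{1,\dots,N\}$, and $c,C$ are positive universal constants that may change from line to line. Our constants are very large and we do not try to optimize them. The main inequality allows the coordinates to have different complexities.

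\begin{theorem}[Sharp $\ell_\infty$ contraction]\label{thm:main}
Let $\cF$ be a class of functions from $\cX$ to $\R^K$, let $\xs\in\cX^n$, and let $\phi_1,\dots,\phi_n$ be $L$-Lipschitz in $\ell_\infty$. Put
\[
Q=\Big(\sum_{i=1}^K\log(ei)\,\Rad_n(\cF|_i)^2\Big)^{1/2},
\qquad
\Delta=\max_{t}\sup_{f,f'\in\cF}\|f(x_t)-f'(x_t)\|_\infty.
\]
If $0<Q<\infty$, then
\begin{equation}\label{eq:main}
\Rad(\phi\circ\cF;\xs)\le C\,L\,Q\log\Big(1+\frac{\Delta n}{Q}\Big).
\end{equation}
Moreover, $\kappa(K,n)\le C\,\Psi(K,n)$ for all $K,n\ge1$.
\end{theorem}

To compare with \eqref{eq:fr}, put $z=\beta n/r\ge1$. The right side of \eqref{eq:main} increases with $Q$, and we have $Q\le r\sqrt{K\log(eK)}$ and $\Delta\le2\beta$. Treating the cases $z\le\sqrt K$ and $z>\sqrt K$ separately, we see that it is at most $CLr\sqrt K\log^{3/2}(ez)$.

\begin{proof}
Like \citet{fr19}, who build on \citet{sst10}, we cover each coordinate class and then chain. The difference lies in the covers. Ours may fail on a small fraction of the sample, and we bound their size with no superfluous logarithm.

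It is convenient to replace repeated sample points by weights. For a finite set $\Omega$ and $\cG\subseteq\R^\Omega$, define
\[
R_\cG(w)=\E_\sigma\sup_{g\in\cG}\sum_{x\in\Omega}w_x\sigma_xg(x),
\qquad
\Gamma(\cG)=\sup_{\|w\|_2\le1}R_\cG(w).
\]
Taking $w$ to be a basis vector shows that $|g(x)-g'(x)|\le2\Gamma(\cG)$ for all $g,g'\in\cG$ and $x\in\Omega$.

\begin{lemma}\label{lem:weights}
We have $\Rad_n(\cG)\le\sqrt n\,\Gamma(\cG)$ for all $n$, and $\sqrt n\,\Gamma(\cG)\le\sqrt8\,\Rad_n(\cG)$ for $n\ge|\Omega|$.
\end{lemma}

\begin{proof}
The function $R_\cG$ is convex, positively homogeneous, and even in each coordinate, so it is nondecreasing in each $|w_x|$. Consider a sample in which $x$ occurs $n_x$ times, and let $Y_x$ be the absolute value of the sum of the signs attached to $x$. The empirical complexity equals $\E R_\cG(Y)$. This is at most $\Gamma(\cG)\E\|Y\|_2\le\Gamma(\cG)(\sum_xn_x)^{1/2}$, which proves the first claim. Khintchine's inequality $\E Y_x\ge\sqrt{n_x/2}$ \citep{haagerup81} and Jensen's inequality give
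\begin{equation}\label{eq:repeat}
\E R_\cG(Y)\ge R_\cG\big((\sqrt{n_x/2})_{x\in\Omega}\big).
\end{equation}
Given $\|w\|_2\le1$, take $n_x=\lceil nw_x^2\rceil$, so that $\sum_xn_x\le2n$. Since $\Rad_n(\cG)$ is nondecreasing and subadditive in $n$, we obtain $2\Rad_n(\cG)\ge\sqrt{n/2}\,R_\cG(w)$.
\end{proof}

Let $\mu$ be a probability measure on $\Omega$. Call $A\subseteq\cG$ \emph{$(\mu,p,\veps)$-separated} if
\[
\mu(|f-g|>\veps)>e^{-p}\qquad\text{for all distinct }f,g\in A.
\]
Distinct members of such a set are at distance at least $\veps e^{-p/2}$ in $L_2(\mu)$. For independent standard Gaussians $\gamma_x$, conditioning on the $|\gamma_x|$ shows that $\E\sup_g\sum_x\sqrt{\mu(x)}\gamma_xg(x)\le\Gamma(\cG)$. By Sudakov's minoration \citep[Theorem 3.18]{lt91}, this expectation is at least $c\veps e^{-p/2}\sqrt{\log|A|}$. Hence
\begin{equation}\label{eq:sudakov}
\log|A|\le Ce^p\,\Gamma(\cG)^2/\veps^2.
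\end{equation}
The main step is to replace $e^p$ by $p$.

\begin{lemma}\label{lem:packing}
There is a universal constant $M$ such that, for all $\Omega,\cG,\mu$ as above, all real $p\ge1$ and all $\veps>0$, every $(\mu,p,\veps)$-separated set $A\subseteq\cG$ satisfies
\[
\log|A|\le Mp\,\Gamma(\cG)^2/\veps^2.
\]
\end{lemma}

We prove this by induction on $p$. For a large constant $B$, we take $B$ approximations with parameter of order $p/B$, each aimed at the points where the earlier ones failed, as in boosting \citep{schapire90}. This alone gives no saving, so we add two ingredients. Lemma~\ref{lem:container} makes the failure sets independent of the function being approximated. Lemma~\ref{lem:common} then lets us pay only for the information that two groups of approximations have in common, which saves a factor of order $\log B$.

Let $A$ be a finite nonempty index set, and let $P_f\subseteq\bar P_f\subseteq\Omega$ for $f\in A$. Say that $A'\subseteq A$ \emph{shatters} $T\subseteq\Omega$ if for every $T'\subseteq T$ some $f\in A'$ has $T'\subseteq P_f$ and $(T\setminus T')\cap\bar P_f=\emptyset$. Let $\Sigma(A')$ be the number of sets shattered by $A'$, counting the empty set. The proof of the next lemma adapts the separating-tree argument of \citet[Section 3]{rv06}. Counting shattered sets in this way goes back to \citet{pajor85} and \citet{abch97}.

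\begin{lemma}\label{lem:container}
Let $\mu,\nu$ be probability measures on $\Omega$, and let $0<\delta<1\le\alpha$. Suppose $\nu(\bar P_f)\le\delta^2$ for all $f\in A$. Then there are $A'\subseteq A$ with $|A'|\ge|A|/(2\Sigma(A)^\alpha)$ and $S\subseteq\Omega$ such that
\begin{equation}\label{eq:container}
\nu(S)\le\delta\qquad\text{and}\qquad\mu(P_f\setminus S)\le2\delta^\alpha\quad\text{for all }f\in A'.
\end{equation}
\end{lemma}

\begin{proof}
Let $a\ge1$ be the largest size of a set $A'$ that satisfies \eqref{eq:container} for some $S$. We show by induction on $|A_0|$ that $\Sigma(A_0)\ge(|A_0|/2a)^{1/\alpha}$ for every nonempty $A_0\subseteq A$. This is clear if $|A_0|\le2a$.

Otherwise, let $S$ be the set of points that lie in $\bar P_f$ for more than a $\delta$ fraction of $f\in A_0$. Markov's inequality gives $\nu(S)\le\delta$. By the definition of $a$, at least half of the $f\in A_0$ have $\mu(P_f\setminus S)>2\delta^\alpha$. Averaging over $\mu$, we find $x\notin S$ for which $A_+=\{f\in A_0:x\in P_f\}$ has size at least $\delta^\alpha|A_0|$. Since $x\notin S$, the set $A_-=\{f\in A_0:x\notin\bar P_f\}$ has size at least $(1-\delta)|A_0|\ge(1-\delta)^\alpha|A_0|$. The two sets are disjoint and nonempty.

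A set shattered by $A_+$ or by $A_-$ does not contain $x$. If $T$ is shattered by both, then $A_0$ shatters both $T$ and $T\cup\{x\}$. Therefore
\[
\Sigma(A_0)\ge\Sigma(A_+)+\Sigma(A_-)\ge\big(\delta+(1-\delta)\big)(|A_0|/2a)^{1/\alpha}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:common}
Let $B=2^\ell$ with $\ell\ge1$ an integer. Let $\pi_1,\dots,\pi_B$ be maps on a finite nonempty set $A$, each taking at most $e^H$ values. Write $f\sim_Jg$ if $\pi_b(f)=\pi_b(g)$ for all $b\in J$. Then there are intervals $J,J'\subseteq[B]$ of a common length $1\le s\le B/2$, and a set $A'\subseteq A$ with $|A'|\ge e^{-2sH/\ell}|A|$, such that any $f,g\in A'$ are joined by a chain
\[
f\sim_{J'}f'\sim_Jg'\sim_{J'}g\qquad\text{with }f',g'\in A.
\]
\end{lemma}

\begin{proof}
Give $A$ the uniform distribution and regard $\pi_J=(\pi_b)_{b\in J}$ as a random variable. Write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information. Let $(J,J')$ run over the left and right halves of all dyadic subintervals of $[B]$ of length at least two. The identity $\mathsf I(\pi_J;\pi_{J'})=\mathsf H(\pi_J)+\mathsf H(\pi_{J'})-\mathsf H(\pi_{J\cup J'})$ telescopes to
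\[
\sum_{(J,J')}\mathsf I(\pi_J;\pi_{J'})=\sum_{b=1}^B\mathsf H(\pi_b)-\mathsf H(\pi_{[B]})\le BH.
\]
Since $\sum_{(J,J')}2|J|=B\ell$, some pair with $|J|=|J'|=s$ has $\mathsf I(\pi_J;\pi_{J'})\le2sH/\ell$.

For a value $u$ of $\pi_J$, let $V_u$ be the set of values that $\pi_{J'}$ takes on $\{\pi_J=u\}$. The relative entropy of the law of $\pi_{J'}$ given $\pi_J=u$, with respect to the law of $\pi_{J'}$, is at least $-\log\Prob(\pi_{J'}\in V_u)$. The mutual information is an average of these relative entropies. So for some $u$, the set $A'=\{f:\pi_{J'}(f)\in V_u\}$ has the required size. Every $f\in A'$ satisfies $f\sim_{J'}f'$ for some $f'$ with $\pi_J(f')=u$, which gives the chain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Write $\Gamma=\Gamma(\cG)$, which we may assume finite. Fix $\ell=7000$ and $B=2^\ell$. Choose $p_0\ge B$ so that for all $p\ge p_0$,
\begin{equation}\label{eq:p0}
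2Be^{-2p/B}\le1\qquad\text{and}\qquad(1+9B)e^{-2p}\le e^{-p}/2.
\end{equation}
For $p\le p_0$ the lemma follows from \eqref{eq:sudakov} if $M$ is large enough. Let $p>p_0$ and $p'=8p/B\in[1,p/2]$. It suffices to deduce the statement for $p$ from the statement for $p'$, with the same $M$. Assume $|A|\ge2$, so that $\veps\le2\Gamma$, and put
\[
\eta=\veps/12,\qquad D=16\Gamma^2/\eta^2\ge1,\qquad H=Mp'\Gamma^2/\eta^2,\qquad\delta=e^{-p'/2}=e^{-4p/B}.
\]

\emph{Reducing the domain.} We use random extraction, as in \citet{mv03}. Draw $\lceil16e^p\log|A|\rceil$ independent points from $\mu$. For distinct $f,g\in A$, the Chernoff bound shows that the empirical measure of $\{|f-g|>\veps\}$ exceeds $e^{-p}/2$, except with probability at most $|A|^{-2}$. Some sample therefore works for all pairs. Replace $\mu$ by its empirical measure and $\Omega$ by its support; restricting the domain does not increase $\Gamma(\cG)$. In view of \eqref{eq:sudakov}, we now have
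\begin{equation}\label{eq:extracted}
|\Omega|\le Ce^{2p}D,\qquad\mu(|f-g|>\veps)>e^{-p}/2\quad\text{for all distinct }f,g\in A.
\end{equation}
In particular, $\Omega$ has at most $(Ce^{2p+1})^D\le e^{CpD}$ subsets of size at most $D$.

\emph{One round.} Let $A_0\subseteq A$ be nonempty and let $W\subseteq\Omega$ have $\mu(W)>0$. We claim that there are an integer $1\le s\le B/2$, a nonempty $A'\subseteq A_0$, and $W'\subseteq W$ such that
\begin{align}
\log(|A_0|/|A'|)&\le2sH/\ell+CB^2pD,\label{eq:round1}\\
\mu(W')&\le e^{-2ps/B}\mu(W),\label{eq:round2}\\
\mu\{x\in W\setminus W':|f(x)-g(x)|>\veps\}&\le6se^{-2p}\qquad\text{for all }f,g\in A'.\label{eq:round3}
\end{align}

We construct sets $A_0\supseteq A_1\supseteq\dots\supseteq A_B$ and $S_1,\dots,S_B\subseteq\Omega$ in turn. Write $W_J=W\cap\bigcap_{b\in J}S_b$, with $W_\emptyset=W$. At step $b$, let $\nu_b$ be the average of the conditional measures $\mu(\,\cdot\mid W_{\{a,\dots,b-1\}})$ over those $a\in[b]$ for which the conditioning set has positive measure. The index $a=b$ always qualifies.

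Take a maximal $(\nu_b,p',\eta)$-separated subset of $A_{b-1}$. By the induction hypothesis it has at most $e^H$ elements. By maximality, for each $f\in A_{b-1}$ it contains a function $\pi_b(f)$ such that the sets
\[
P_f=\{|f-\pi_b(f)|>2\eta\}\ \subseteq\ \bar P_f=\{|f-\pi_b(f)|>\eta\}
\]
satisfy $\nu_b(\bar P_f)\le\delta^2$. If $T$ is shattered by this system, then the scalar contraction inequality gives
\[
\frac{\eta|T|}{2}\le\E_\sigma\sup_{f,g\in\cG}\sum_{x\in T}\sigma_x\Big(|f(x)-g(x)|-\frac{3\eta}{2}\Big)\le2\Gamma\sqrt{|T|}.
\]
Thus $|T|\le D$, and $\Sigma(A_{b-1})\le e^{CpD}$. Apply Lemma~\ref{lem:container} with $\nu=\nu_b$ and $\alpha=B$, noting that $2\delta^B\le e^{-2p}$. It gives $A_b\subseteq A_{b-1}$ with $\log(|A_{b-1}|/|A_b|)\le CBpD$, and $S_b$ with $\nu_b(S_b)\le\delta$, such that
\begin{equation}\label{eq:outside}
\mu\{x\notin S_b:|f(x)-\pi_b(f)(x)|>2\eta\}\le e^{-2p}\qquad\text{for all }f\in A_b.
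\end{equation}
Each measure in the average $\nu_b$ gives $S_b$ mass at most $B\delta$. By \eqref{eq:p0}, every interval $J\subseteq[B]$ therefore satisfies
\[
\mu(W_J)\le(B\delta)^{|J|}\mu(W)\le\big(\tfrac12e^{-2p/B}\big)^{|J|}\mu(W).
\]

Now apply Lemma~\ref{lem:common} to $\pi_1,\dots,\pi_B$ on $A_B$ to obtain $J,J',s,A'$, and set $W'=W_J\cup W_{J'}$. Then \eqref{eq:round1} and \eqref{eq:round2} hold. Every point of $W\setminus W'$ lies outside $S_b$ for some $b\in J$. Hence, by \eqref{eq:outside}, two members of $A_B$ related by $\sim_J$ differ by at most $4\eta$ on $W\setminus W'$, except on a set of measure at most $2se^{-2p}$. The same is true for $\sim_{J'}$. Adding over the three links of the chain proves \eqref{eq:round3}.

\emph{Iteration.} Start from $(A_0,W)=(A,\Omega)$, and repeatedly replace $(A_0,W)$ by $(A',W')$ until $\mu(W)\le e^{-2p}$. By \eqref{eq:round2}, the values of $s$ before the last round sum to less than $B$. So there are at most $B$ rounds, and all the values of $s$ sum to at most $3B/2$. By \eqref{eq:round3}, any two functions that survive every round satisfy $\mu(|f-g|>\veps)\le(1+9B)e^{-2p}$. By \eqref{eq:p0} and \eqref{eq:extracted}, exactly one function survives. Summing \eqref{eq:round1} over the rounds gives
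\[
\log|A|\le\frac{3BH}{\ell}+CB^3pD\le\Big(\frac{3456}{\ell}M+CB^3\Big)\frac{p\,\Gamma^2}{\veps^2}.
\]
Here $3456/\ell<1/2$, and $C$ does not depend on $M$. The induction closes if $M\ge2CB^3$.
\end{proof}

We next control the size of the error on the exceptional sets. Fix $p\ge1$ and $\veps>0$. For each integer $j\ge0$, take a maximal $(\mu,2^jp,2^j\veps)$-separated subset of $\cG$, and partition $\cG$ by assigning each function to a member from which it is not separated. These partitions are trivial for large $j$. By Lemma~\ref{lem:packing}, their common refinement has at most $\exp(2Mp\,\Gamma(\cG)^2/\veps^2)$ cells. Any two functions $g,g'$ in the same cell satisfy
\begin{equation}\label{eq:cells}
\mu(|g-g'|>2^{j+1}\veps)\le2e^{-2^jp}\qquad\text{for all }j\ge0.
\end{equation}

We can now prove \eqref{eq:main}. By scaling, assume $L=1$. Let $\Omega=\{x_1,\dots,x_n\}$, let $\mu$ be the empirical measure, and restrict all classes to $\Omega$. Lemma~\ref{lem:weights} gives $\Gamma(\cF|_i)^2\le8\Rad_n(\cF|_i)^2/n$. Partition each $\cF|_i$ as above with $p=2\log(ei)$. The induced partition of $\cF$ has at most $\exp(CQ^2/(n\veps^2))$ cells, and for $f,f'$ in the same cell,
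\[
\mu(\|f-f'\|_\infty>2^{j+1}\veps)\le2\sum_{i=1}^K(ei)^{-2^{j+1}}\le4e^{-2^{j+1}}\qquad\text{for all }j\ge0.
\]
It follows that $\frac1n\sum_t(\phi_t(f(x_t))-\phi_t(f'(x_t)))^2\le\int\|f-f'\|_\infty^2\,d\mu\le C\veps^2$. Write $\cN_2(\veps)$ for the covering number of $\phi\circ\cF$ at radius $\veps$ in the empirical $L_2$ distance. After rescaling $\veps$, we have shown that $\log\cN_2(\veps)\le CQ^2/(n\veps^2)$.

Translating $\phi\circ\cF$ by one of its members does not change its Rademacher complexity, and puts its values in $[-\Delta,\Delta]$. If $\Delta n\le Q$, then \eqref{eq:main} follows from the trivial bound $\Rad(\phi\circ\cF;\xs)\le\Delta n$. Otherwise we use Dudley's bound in the form
\[
\Rad(\phi\circ\cF;\xs)\le4\alpha n+12\sqrt n\int_\alpha^\Delta\sqrt{\log\cN_2(\veps)}\,d\veps\qquad(0<\alpha\le\Delta)
\]
\citep[Appendix A]{sst10}. The choice $\alpha=Q/n$ gives \eqref{eq:main}.

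Finally, let $r=\max_i\Rad_n(\cF|_i)<\infty$. Then $\Delta n\le2n\max_i\Gamma(\cF|_i)\le6r\sqrt n$, which settles the case $r=0$. For $r>0$, substitute this bound and $Q\le r\sqrt{K\log(eK)}$ into \eqref{eq:main} to get the second term of the minimum in \eqref{eq:psi}. The first term is Maurer's bound.
\end{proof}

\subsection{Optimality}

The proof above pays $\sqrt{\log K}$ at each scale and then adds up logarithmically many scales. Both costs can be incurred by the same class, even when the Lipschitz map does not depend on $t$.

\begin{proposition}\label{prop:lower}
For all $K,n\ge1$ there are a finite set $\cX$, a finite class $\cF$ of functions from $\cX$ to $\R^K$, a map $\phi$ that is $1$-Lipschitz in $\ell_\infty$, and a sample $\xs$ such that
\[
\Rad(\phi\circ\cF;\xs)\ge c\,\Psi(K,n)\max_i\Rad_n(\cF|_i)>0.
\]
\end{proposition}

Each coordinate in our example has $m$ digits in base four, all equal to $0$ or $1$, and $\phi$ takes the maximum digit by digit. A single digit is a $K$-fold union of random sets, an idea we take from \citet{ea07}, and it contributes a factor $\sqrt{K\log K}$. The difficulty is to keep the worst-case complexity of one coordinate from growing with $m$. To achieve this, we let the support of each digit move with the choices made for the earlier digits, so that no fixed sample is well adapted to many digits at once.

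\begin{proof}
Suppose first that $K\ge K_0$, a sufficiently large universal constant. Put $\Lambda=\log K$ and fix an integer $1\le m\le\sqrt{K/\Lambda}$. Define
\[
a_k=4^{-m-k},\qquad d_k=a_k^{-2}\quad(k\in[m]),\qquad N=\lceil4K\Lambda d_m\rceil,\qquad\cX=[N].
\]
Note that $\log N\le C(\Lambda+m)$. Take a rooted tree of depth $m$ in which every node at depth $k-1$ has $K^{d_k}$ children. Let $V_k$ be the set of nodes at depth $k$, so that $|V_k|\le K^{2d_k}$ for $k\ge1$. For $v\in V_k$, let $v^{(j)}$ be its ancestor at depth $\max\{k-j,0\}$; thus $v^{(0)}=v$.

Let $j_0=\lceil\log\Lambda\rceil$, $h=\lceil\Lambda\rceil>j_0$, and $\cJ=\{0,1,\dots,j_0\}\cup\{h\}$. For $j\in\cJ$ set $q_j=K^{-\theta_j}$, where
\[
\theta_h=\frac23,\qquad\theta_j=\frac{\theta}{(j+1)^2}\quad(0\le j\le j_0),
\]
and $\theta\in[1/5,1/3]$ is chosen so that $\sum_{j\in\cJ}\theta_j=1$.

A \emph{$q$-random} subset of $[N]$ contains each point independently with probability $q$. For all $k\in[m]$, $j\in\cJ$ and $u\in V_{\max\{k-j,0\}}$, draw independently a $q_j$-random set $U_{k,j,u}$. For $v\in V_k$, define the $(1/K)$-random set
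\[
S_v=\bigcap_{j\in\cJ}U_{k,j,v^{(j)}}.
\]
Let $\cG$ consist of the functions $\sum_{k=1}^ma_k\mathbf 1_{S_{v_k}}$, where $(v_1,\dots,v_m)$ ranges over the paths from the root to a leaf. Let $\cF=\cG^1\times\dots\times\cG^K$ be the product of $K$ independent copies of $\cG$.

For $y\in\R^K$ of the form $y_i=\sum_ka_kb_{ik}$ with $b_{ik}\in\{0,1\}$, set
\[
\phi(y)=\frac12\sum_{k=1}^ma_k\max_ib_{ik}.
\]
If the digit arrays of $y$ and $y'$ first differ at position $k$, then $|\phi(y)-\phi(y')|\le\frac23a_k\le\|y-y'\|_\infty$. So $\phi$ is well defined and $1$-Lipschitz on these vectors. It extends to a $1$-Lipschitz function on $\R^K$ by the formula $z\mapsto\min_y\{\phi(y)+\|z-y\|_\infty\}$.

To bound the complexity of the coordinates, we need a property of random sets that holds for all weights simultaneously. For a measure $\nu$ on $[N]$, let $\nu^{[s]}(U)$ be the mass that remains in $U$ after its $s$ heaviest points are deleted. With $T_y=\{x:\nu(x)>y\}$,
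\begin{equation}\label{eq:layer}
\nu^{[s]}(U)=\int_0^\infty(|U\cap T_y|-s)_+\,dy.
\end{equation}
In particular, $\nu^{[s]}(U)$ is monotone in $U$.

\begin{lemma}\label{lem:mixing}
Let $(U_v)_{v\in V}$ be $q$-random subsets of $[N]$, where $|V|\le e^H$ and $H\ge1$. Suppose $V$ is partitioned into groups so that sets taken from distinct groups are mutually independent. Let $\lambda\ge1$ and $s=\lceil2H/\lambda\rceil$. With probability at least $1-N^{-6}$, every measure $\nu$ on $[N]$ of mass at most one satisfies
\[
\sum_{\text{groups }G}\ \max_{v\in G}\Big(\nu^{[s]}(U_v)-qe^\lambda\nu([N])\Big)_+\le\frac{7\log N}{\lambda}.
\]
\end{lemma}

\begin{proof}
Let $V'\subseteq V$ consist of $b\ge1$ indices from distinct groups, and let $T\subseteq[N]$ have size $t\ge1$. The variable $X=\sum_{v\in V'}|U_v\cap T|$ is binomial, and $\E e^{\lambda X}\le\exp(qe^\lambda bt)$. Thus $\lambda X\le qe^\lambda bt+2Hb+7t\log N$, except with probability at most $e^{-2Hb}N^{-7t}$. The total failure probability over all $V'$ and $T$ is at most $\sum_{b,t\ge1}e^{-Hb}N^{-6t}\le N^{-6}$.

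Suppose there is no failure. Applying the inequality to those $v\in V'$ with $|U_v\cap T|>s$, we get
\[
\sum_{v\in V'}(|U_v\cap T|-s)_+\le\Big(qe^\lambda|V'|+\frac{7\log N}{\lambda}\Big)|T|
\]
for all such $V'$ and $T$. Put $T=T_y$ and integrate, using \eqref{eq:layer} and $\int_0^\infty|T_y|\,dy=\nu([N])$. The lemma follows by letting $V'$ contain one maximizer from each group whose term is positive.
\end{proof}

\begin{lemma}\label{lem:small}
With probability at least $1-N^{-5}$, we have $\Gamma(\cG)\le C$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:mixing} in two ways. First, for $k\in[m]$ and $j\in\cJ$ with $j<k$, apply it to $(U_{k,j,u})_{u\in V_{k-j}}$, with singleton groups, $H=2d_{k-j}\Lambda$ and $\lambda=\theta_j\Lambda/10$. We have $\lambda\ge1$ because $K\ge K_0$, and $\theta_j\ge1/(5m^2)$ because $j<m$. With $s_{k,j}=\lceil40d_{k-j}/\theta_j\rceil$, this gives
\begin{equation}\label{eq:mixA}
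\sum_{u\in V_{k-j}}\Big(\nu^{[s_{k,j}]}(U_{k,j,u})-q_j^{0.9}\nu([N])\Big)_+\le Cm^3.
\end{equation}
Second, for $h<k\le m$, apply it to $(S_v)_{v\in V_k}$, grouped by the value of $v^{(h)}$, with $H=2d_k\Lambda$ and $\lambda=1$. Nodes in different groups use disjoint collections of the sets $U_{k,j,u}$, so the independence hypothesis holds. This case arises only when $m>\Lambda$. With $s_k=\lceil4d_k\Lambda\rceil$, it gives
\begin{equation}\label{eq:mixB}
\sum_{u\in V_{k-h}}\ \max_{v\in V_k:\,v^{(h)}=u}\Big(\nu^{[s_k]}(S_v)-\frac eK\Big)_+\le Cm.
\end{equation}
There are at most $m^2+m\le N$ applications. So with probability at least $1-N^{-5}$, all these inequalities hold for every measure of mass at most one. Fix such a realization.

Fix $w$ with $\|w\|_2\le1$. From now on let $\nu(x)=w_x^2$, let $I_k=\{x:a_k/K<|w_x|\le a_k\}$, and let $\tau=m^{-3}$. \emph{Mark} a node $u$ if either of the following holds:
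\begin{itemize}
\item for some $k$ and $j$, its term in \eqref{eq:mixA}, computed for the restriction of $\nu$ to $I_k$, exceeds $\tau$;
\item for some $k$, its term in \eqref{eq:mixB}, computed for $\nu$, exceeds $\tau$.
\end{itemize}
At most $Cm^8$ nodes are marked. Let $E$ consist of the root, the marked nodes, and all their ancestors. Then $|E\cap V_k|\le Cm^8$ for each $k$.

For $v\in V_k\setminus E$, let $t(v)<k$ be the largest $t$ with $v^{(t)}\notin E$. None of $v^{(0)},\dots,v^{(t(v))}$ is marked. Call $v$ \emph{near} if $t(v)<h$ and \emph{far} otherwise. A path that has left $E$ never returns, and its successive nodes have $t(v)=0,1,2,\dots$. So each path has at most $h$ near nodes, and far nodes exist only if $m>\Lambda$.

Split each $S_v$, $v\in V_k$, into a head $S_v^\hd$ and a tail $S_v^\tl=S_v\setminus S_v^\hd$, and define a number $\rho_v$, as follows. If $S_v$ has fewer points than the table requires, the head is all of $S_v$.
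\[
\begin{array}{l|l|l}
&S_v^\hd&\rho_v\\\hline
v\in E&\text{empty}&0\\
v\text{ near}&\text{the $s_{k,0}$ heaviest points of }S_v&q_0^{0.9}\\
v\text{ far}&\text{the $s_k$ heaviest points of }S_v&e/K+\tau
\end{array}
\]

\emph{Tails.} A far node has $\nu(S_v^\tl)\le\rho_v$, since $v^{(h)}$ is unmarked. For near nodes, use $S_v\subseteq U_{k,0,v}$ and \eqref{eq:mixA} with $j=0$ and the full measure $\nu$. For nodes in $E$, use $\nu(S_v^\tl)\le1$. Together these give
\begin{equation}\label{eq:excess}
\sum_{v\in V_k}\big(\nu(S_v^\tl)-\rho_v\big)_+\le Cm^8.
\end{equation}
Define
\[
Z_v=\Big(\sum_{x\in S_v^\tl}w_x\sigma_x-3\sqrt{\rho_vd_k\Lambda}\Big)_+.
\]
If $\nu(S_v^\tl)>2\rho_v$, then $\E Z_v^2\le\nu(S_v^\tl)\le2(\nu(S_v^\tl)-\rho_v)$. Otherwise $\nu(S_v^\tl)\le\min\{1,2\rho_v\}$, and Hoeffding's inequality gives $\Prob(Z_v>y)\le K^{-2d_k}e^{-y^2/2}$, so $\E Z_v^2\le2K^{-2d_k}$. Summing over $v$ and using \eqref{eq:excess}, we get $\E\max_{v\in V_k}Z_v\le Cm^4$. Hence
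\[
\sum_{k=1}^ma_k\E\max_{v\in V_k}Z_v\le Cm^44^{-m}\le C.
\]
Since $q_0\le K^{-1/5}$ and $m\le\sqrt{K/\Lambda}$, along any path the subtracted terms satisfy
\[
\sum_{k=1}^ma_k\sqrt{\rho_{v_k}d_k\Lambda}\le h\sqrt{\Lambda K^{-0.18}}+\mathbf 1\{m>\Lambda\}\,m\sqrt{\Lambda(e/K+m^{-3})}\le C.
\]
So the tails contribute at most $C$ to $R_\cG(w)$.

\emph{Heads.} We show that every path satisfies $\sum_ka_k\sum_{x\in S_{v_k}^\hd}|w_x|\le C$. The terms with $|w_x|>a_k$ contribute at most
\[
\sum_x|w_x|\sum_{k:\,a_k<|w_x|}a_k\le\frac43\sum_xw_x^2\le\frac43.
\]
A head at depth $k$ has at most $Cd_k\Lambda$ points, so the terms with $|w_x|\le a_k/K$ contribute at most $Cm\Lambda/K\le C$.

The terms with $x\in I_k$ remain. Let $v=v_k\notin E$. Put $j=\min\{t(v),j_0\}$ if $v$ is near, and $j=h$ if $v$ is far. Then $j<k$, the node $v^{(j)}$ is unmarked, and $S_v^\hd\subseteq U_{k,j,v^{(j)}}$. After at most $s_{k,j}$ points are deleted, $S_v^\hd\cap I_k$ therefore has $\nu$-mass at most $q_j^{0.9}\nu(I_k)+\tau$. Applying Cauchy--Schwarz to the deleted points and to the others separately, and using $a_k\sqrt{d_{k-j}}=4^{-j}$, we get
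\begin{equation}\label{eq:head}
a_k\sum_{x\in S_v^\hd\cap I_k}|w_x|\le C4^{-j}\theta_j^{-1/2}+a_k|S_v^\hd|^{1/2}\big(q_j^{0.9}\nu(I_k)+\tau\big)^{1/2}.
\end{equation}
For a near node, $|S_v^\hd|\le Cd_k$. The sum of \eqref{eq:head} over the near nodes of the path is thus at most
\[
C\Big(\sum_{j\ge0}(j+1)4^{-j}+h(j_0+1)4^{-j_0}+h\,q_{j_0}^{0.45}+m\sqrt\tau\Big)\le C,
\]
because $4^{-j_0}\le\Lambda^{-4/3}$ and $q_{j_0}\le\exp(-\Lambda/(5(j_0+1)^2))$.

For a far node, $|S_v^\hd|\le Cd_k\Lambda$, $4^{-h}\le1/K$ and $q_h^{0.9}=K^{-0.6}$. Each point lies in at most $2\Lambda$ of the sets $I_k$, so $\sum_k\sqrt{\nu(I_k)}\le\sqrt{2m\Lambda}$. If there are far nodes, then $\Lambda<m\le\sqrt K$, and the sum of \eqref{eq:head} over them is at most
\[
C\Big(m/K+\Lambda\sqrt m\,K^{-0.3}+\sqrt{\Lambda/m}\Big)\le C.
\]
Adding heads and tails gives $R_\cG(w)\le C$. Since $w$ was arbitrary, the lemma follows.
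\end{proof}

In the composed class, by contrast, every digit contributes.

\begin{lemma}\label{lem:large}
The expectation of $\Rad(\phi\circ\cF;(1,\dots,N))$ over the random sets is at least $cm\sqrt{NK\Lambda}$.
\end{lemma}

\begin{proof}
We use the reverse Chernoff bound of \citet{ky15}: a binomial variable $X$ with mean $y$ and success probability at most $1/2$ satisfies $\Prob(X\ge(1+\xi)y)\ge e^{-9\xi^2y}$ whenever $0<\xi\le1/2$ and $\xi^2y\ge3$. Suppose $27\le z\le y$ and $e^z$ is an integer, and let $X_1,\dots,X_{e^z}$ be independent copies of $X$. Taking $\xi=\frac13\sqrt{z/y}$ shows that $\max_{b\ge2}X_b\ge y+\frac13\sqrt{yz}$ with probability at least $1/2$. By Jensen's inequality in $X_1$,
\begin{equation}\label{eq:binomial}
\E\max_bX_b=y+\E\Big(\max_{b\ge2}X_b-X_1\Big)_+\ge y+\E\Big(\max_{b\ge2}X_b-y\Big)_+\ge y+\frac16\sqrt{yz}.
\end{equation}

Fix the signs $\sigma$ and let $P=\{x:\sigma_x=1\}$. In each of the $K$ trees, descend from the root, always choosing the first child $v$ that maximizes $|S_v\cap P|$. Let $S_k^i$ be the set chosen at depth $k$ in tree $i$. The sets $S_k^1,\dots,S_k^K$ are independent and identically distributed. The path depends only on the intersections of the random sets with $P$, so each $x\notin P$ lies in $S_k^i$ with probability $1/K$. By symmetry, all $x\in P$ lie in $S_k^i$ with a common probability $p_k$. (If $P$ is empty, set $p_k=1/K$.)

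The node chosen at depth $k-1$ depends only on the sets $U_{k',j,u}$ with $k'<k$. Its children $v$ share the set $W=\bigcap_{j\in\cJ\setminus\{0\}}U_{k,j,v^{(j)}}$, which is therefore $(Kq_0)^{-1}$-random. Given this node and $W$, the counts $|S_v\cap P|$ of the children are independent binomials with success probability $q_0\le1/2$ and mean $y=q_0|W\cap P|$. Since $\E y=|P|/K$, we always have $p_k\ge1/K$.

Suppose $|P|\ge N/2$. The variance of $y$ is at most its mean, so Chebyshev's inequality gives $y\ge N/(4K)\ge d_k\Lambda$ with probability at least $1/2$. On this event apply \eqref{eq:binomial} with $z=d_k\Lambda$; off it, the expected maximum is still at least $y$. Dividing by $|P|\le N$, we obtain
\[
p_k\ge\frac1K+\delta_k,\qquad\text{where}\quad\delta_k=\frac1{24}\sqrt{\frac{d_k\Lambda}{KN}}\le\frac1K.
\]

The function $\psi(p)=1-(1-p)^K$ is increasing, and $\psi'\ge cK$ on $[1/K,2/K]$. For fixed $\sigma$,
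\[
\E\sum_{x=1}^N\sigma_x\mathbf 1\Big\{x\in\bigcup_iS_k^i\Big\}=|P|\big(\psi(p_k)-\psi(1/K)\big)+\psi(1/K)\sum_{x=1}^N\sigma_x.
\]
Now average over $\sigma$. The last term vanishes. The first is nonnegative, and it is at least $cNK\delta_k$ on the event $|P|\ge N/2$, which has probability at least $1/2$. The average is therefore at least $c\sqrt{NK\Lambda d_k}$. Multiplying by $a_k/2$ and summing over $k$ proves the lemma.
\end{proof}

The conclusion of Lemma~\ref{lem:small} fails for some $\cG^i$ with probability at most $KN^{-5}$. Since $\Rad(\phi\circ\cF;(1,\dots,N))\le N$, this event contributes at most $KN^{-4}\le1$ to the expectation in Lemma~\ref{lem:large}. As $K\ge K_0$, some realization has both
\[
\max_i\Gamma(\cF|_i)\le C\qquad\text{and}\qquad\Rad(\phi\circ\cF;(1,\dots,N))\ge cm\sqrt{NK\Lambda}.
\]
Let $n\ge5\cdot256^mK\Lambda$, so that $n\ge N$. Take a sample $\xs$ that contains each point of $[N]$ at least $\lfloor n/N\rfloor\ge n/(2N)$ times. By \eqref{eq:repeat}, applied to $\phi\circ\cF$, and by Lemma~\ref{lem:weights},
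\begin{equation}\label{eq:example}
\Rad(\phi\circ\cF;\xs)\ge cm\sqrt{nK\Lambda},\qquad\max_i\Rad_n(\cF|_i)\le C\sqrt n.
\end{equation}

It remains to choose the parameters for arbitrary $K$ and $n$. Note that $\Psi(K,n)\le\min\{K,\sqrt n\}$.
\begin{itemize}
\item If $K\ge K_0$ and $n\ge1280K\log K$, use \eqref{eq:example} with $m=\big\lfloor\min\{\sqrt{K/\Lambda},\,\log_{256}(n/(5K\Lambda))\}\big\rfloor$. Then $m\ge1$ and $m\sqrt{K\Lambda}\ge c\,\Psi(K,n)$.
\item If $K\ge K_0$ and $1280K_0\log K_0\le n<1280K\log K$, let $K'$ be the largest integer with $1280K'\log K'\le n$. Use the construction with $K'$ coordinates and $m=1$, and set the other coordinates to zero. The ratio in \eqref{eq:example} is at least $c\sqrt{K'\log K'}\ge c\sqrt n$.
\item In the remaining cases $\Psi(K,n)\le C$. Take $\phi(y)=y_1$ and the two constant functions $(\pm1,0,\dots,0)$, for which the ratio is one.\qedhere
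\end{itemize}
\end{proof}

\subsection{Extension to $L_p$ covering numbers}

Lemma~\ref{lem:packing} also bounds empirical covering numbers in every $L_p$ norm. Let $\cN_p(\cG,\veps,\xs)$ be the least number of balls of radius $\veps$ in $L_p(\mu)$ that cover $\cG$, where $\mu$ is the empirical measure of $\xs$.

\begin{theorem}[$L_p$ entropy bound]\label{thm:lp}
For every real-valued class $\cG$, every sample $\xs$, every $p\in[1,\infty]$ and every $\veps>0$,
\[
\log\cN_p(\cG,\veps,\xs)\le C\min\{p,\log(en)\}\,\frac{\Rad_n(\cG)^2}{n\veps^2}.
\]
\end{theorem}

For $p=\infty$, the route through the fat-shattering dimension taken by \citet{fr19} gives a logarithm raised to the power $1+\delta$. The single logarithm here cannot be removed: the indicators of the $n$ singletons of $[n]$ have $\Rad_n(\cG)\le\sqrt n$, and covering them at radius $1/3$ in the sup norm takes $n$ balls.

\begin{proof}
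Assume $\Rad_n(\cG)<\infty$ and restrict $\cG$ to the sample. By Lemma~\ref{lem:weights}, $\Gamma(\cG)^2\le8\Rad_n(\cG)^2/n$. Every sample point has mass at least $1/n$, so a maximal $(\mu,\log(en),\veps)$-separated set is a cover at radius $\veps$ in $L_\infty(\mu)$, and hence in every $L_p(\mu)$. Lemma~\ref{lem:packing} then gives the bound with $\log(en)$.

For finite $p$, two functions in the same cell of the partition satisfying \eqref{eq:cells} have
\[
\int|g-g'|^p\,d\mu\le(2\veps)^p+2\sum_{j\ge0}\big(2^{j+2}e^{-2^j}\veps\big)^p\le(C\veps)^p.
\]
That partition has at most $\exp(2Mp\,\Gamma(\cG)^2/\veps^2)$ cells. Rescaling $\veps$ gives the bound with $p$.
\end{proof}

\end{document}
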